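# Sparse Zeroth-Order Optimization: An Optimal and Dimension-Free Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization under an $\ell_0$ constraint when only function values are available. Let $d$ be the dimension, $k^*$ the target sparsity and $\kappa$ the restricted condition number. The guarantee stated for stochastic zeroth-order hard-thresholding (SZOHT) uses $O(\kappa^4k^*)$ coordinates and $O(\kappa^6k^*\log(1/\varepsilon))$ queries, and stops at a system error that grows like $\sqrt d$. We give a multistage hard-thresholding method that uses $O(\kappa k^*)$ coordinates and has no system error in objective value. When the gradient noise vanishes at the solution, it needs $O(\kappa^2k^*(\log(1/\varepsilon)+\log(d/k^*)))$ queries in expectation, so the dimension enters only additively. We prove that the rate $\kappa^2k^*\log(1/\varepsilon)$ is optimal up to an absolute constant when $\kappa$ lies between a constant and $e^{k^*}$. The additional cost of gradient noise is optimal up to logarithms. We also show that the additive dimension term is nearly optimal for two-point methods, and that the fully dimension-independent bound stated for SZOHT does not hold.

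## 1 Introduction

Sparsity is a standard way to make high-dimensional learning tractable. The corresponding optimization problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E_\xi f_\xi(x)\qquad\text{subject to}\qquad \|x\|_0\le k. \tag{1}$$

As usual, an algorithm may use $k$ coordinates and is compared with a $k^*$-sparse vector $x^*$, where $k^*\le k$. Under restricted strong convexity (RSC) and restricted smoothness (RSS), gradient hard-thresholding converges linearly with $k=O(\kappa^2k^*)$ [4, 5]. Regularization reduces this to $k=O(\kappa k^*)$ [6], and a conditional hardness result indicates that linear growth in $\kappa$ is the limit for efficient methods [7].

In black-box applications only zeroth-order (ZO) queries $f_\xi(x)$ are possible. Methods with mild dependence on $d$ often assume approximately sparse gradients [8, 9]. Liu and Yang [10] avoid that assumption for convex objectives, at a sublinear rate.

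De Vazelhes et al. [1] introduced SZOHT for problem (1) under RSC and RSS alone. Their main theorem states linear convergence up to a system error, with $k=O(\kappa^4k^*)$. With $s_2$-sparse perturbations, the stated cost is $O(\kappa^2(k+d/s_2)\log(1/\varepsilon))$ queries. Variance-reduced versions for finite sums retain a system error [3]. For deterministic objectives, HZO-HT [2] removes that error with $k=O(\kappa^2k^*)$, but its query count is polynomial in $1/\varepsilon$.

The closest work in technique is multistage mirror descent for sparse convex problems [11, 12]. Juditsky et al. [12] obtain a linearly convergent phase, in which each halving of the error costs a multiple of $k^*\log d$ stochastic gradients.

**Table 1.** Orders of magnitude for $s_2=d$ and distance $\varepsilon$ (objective gap $\nu\varepsilon^2$ for HZO-HT). Here $\ell=\log(4d/k^*)$ and $R\ge\|x^*\|$. The other parameters are defined in Section 2.

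| Method | Sparsity $k$ | Queries | System error |
|---|---|---|---|
| SZOHT [1], as stated | $\kappa^4k^*$ | $\kappa^6k^*\log\frac R\varepsilon$ | $\sqrt d\,\sigma/\nu$ |
| HZO-HT [2], as stated | $\kappa^2k^*$ | $\kappa^6k^*/\varepsilon^2$ | none in objective |
| **MZOHT** (Corollary 1) | $\kappa k^*$ | $\kappa^2k^*(\log\frac R\varepsilon+\ell)+\frac{k^*\ell\sigma_2^2}{\nu^2\varepsilon^2}$ | $\zeta/\nu$, which is unavoidable |
| **Lower bound** (Theorem 3) | any | $\kappa^2k^*\log\frac R\varepsilon+\frac{k^*\sigma_2^2}{\nu^2\varepsilon^2}$ | n/a |

This literature leaves open the right power of $\kappa$ and the right price for noise. It also leaves open whether a linear rate independent of $d$ is possible, because the bound of [1] fails on a simple quadratic (Proposition 2). We answer these questions with a multistage zeroth-order hard-thresholding method, MZOHT.

**Contributions.**

1. MZOHT converges linearly at an amortized cost of $O(\kappa^2(k^*+d/s_2))$ queries per halving, with no logarithmic factor, after an additive start-up cost. It needs RSC and a mean-square form of RSS only at level $O(\kappa k^*)$, whatever the value of $s_2$ (Theorem 1).
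2. Gradient noise creates no error floor. In objective value the system error disappears entirely, even when $\nabla f(x^*)\ne0$ (Theorem 2).
3. For $s_2=d$ we prove a lower bound for every term of the complexity. The one for the linear rate is tight up to an absolute constant and holds under the assumptions of [1] (Theorem 3).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $v_F$ for the vector $v$ with its entries outside $F$ set to zero, and $\mathcal H(v)$ for $v$ restricted to its $k^*$ entries of largest magnitude. The symbols $c$, $C$ and $O(\cdot)$ in complexity bounds refer to absolute constants. The target $x^*$ is any $k^*$-sparse vector with $\|x^*\|\le R$, for example the best one.

**Assumption 1 ($(\nu,s)$-RSC).** Whenever $\|x-y\|_0\le s$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\nu2\|y-x\|^2.$$

**Assumption 2 (mean-square $(L,s)$-RSS).** Almost every $f_\xi$ is continuously differentiable, $\mathbb E\nabla f_\xi=\nabla f$, and whenever $\|x-y\|_0\le s$,
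$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 3 (finite gradient noise).** $\mathbb E\|\nabla f_\xi(x^*)\|_\infty^2\le\sigma^2$ and $\mathbb E\|\nabla f_\xi(x^*)\|^2\le\sigma_2^2$.

**Remark 1.** Assumption 1 is that of [1]. Assumption 2 is weaker than the almost-sure RSS of [1]. Assumption 3 adds nothing to [1], since one may take $\sigma_2^2=d\sigma^2$.

We put $\kappa=L/\nu\ge1$ and
$$\ell=\log\frac{4d}{k^*},\qquad n=k^*+\frac d{s_2},\qquad \Gamma=\min\{n\sigma_2^2,\ \ell k^*d\sigma^2\},\qquad \zeta=\max_{|F|\le k^*}\|\nabla_Ff(x^*)\|.$$
The algorithm knows $\nu,L,k^*,R,\sigma,\sigma_2$. For a target accuracy $\varepsilon\le R/2$ it uses
$$K=2^{12},\quad m=\lceil16K\kappa k^*\rceil,\quad k=k^*+m,\quad \delta=\frac{\varepsilon}{16K},\quad 0<\mu\le\frac{\delta}{\kappa d^2},\quad J=\Big\lceil\log_2\frac R\varepsilon\Big\rceil. \tag{2}$$
Assumptions 1 and 2 are required at level $s=2k$. We have not optimized the constants.

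## 3 Algorithm

### 3.1 Blockwise zeroth-order estimate

Given a $k^*$-sparse center $c$, choose $S\supseteq\operatorname{supp}(c)$ with $|S|=k^*$. We organize the coordinates at three levels.

- **Groups.** Form a partition $\mathcal G$ of $[d]$ into $k^*$ groups. Each group receives one element of $S$. The other coordinates are shuffled uniformly and dealt out as evenly as possible.
- **Bands.** Let $r=\lceil k^*s_2/d\rceil$. Merge the groups into $\lceil k^*/r\rceil$ bands, each containing at most $r$ groups.
- **Blocks.** Cut each band $H$ into $\lceil|H|/s_2\rceil$ blocks of size at most $s_2$.

With a fresh sample $\xi$ and a uniform $u\in\{\pm1\}^d$, define
$$\hat\nabla f_\xi(y)=\sum_{\text{blocks }I}\frac{f_\xi(y+\mu u_I)-f_\xi(y)}{\mu}\,u_I,\qquad\qquad \|g\|_*^2=r\sum_{\text{bands }H}\|g_H\|_\infty^2. \tag{3}$$
For $s_2=d$ there is a single block, and (3) is the two-point sign estimator used in [10, 13]. Random signed buckets go back to CountSketch [14], and appear in ZO optimization in [9].

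**Proposition 1** (proof in Appendix C). *The estimate (3) costs at most $4d/s_2$ queries. Let $\Sigma^2=\min\{r\sigma_2^2,\ 8\ell k^*s_2\sigma^2\}$. For every partition and every $y$ with $\|y-x^*\|_0\le s$:*

*(a) $\|\mathbb E\hat\nabla f_\xi(y)-\nabla f(y)\|\le\nu\delta$;*

*(b) $\mathbb E\|\hat\nabla f_\xi(y)\|_*^2\le3\big(rL^2\|y-x^*\|^2+r\nu^2\delta^2+\Sigma^2\big)$.*

*Moreover, $rd/s_2\le n$ and $\Sigma^2d/s_2\le8\Gamma$.*

### 3.2 The MZOHT algorithm

Thresholding after every noisy step discards the evidence gathered about coordinates outside the current support. As in [12], we therefore threshold only at the end of a stage. Within a stage we use three further known tools.

First, in each group we learn a direction and a magnitude separately, following Cutkosky and Orabona [15].

Second, the direction comes from exponential weights with a self-tuned rate [16, 17]. For $g_1,\dots,g_t\in\mathbb R^G$, let $\theta_t=-\sum_{i\le t}g_i$, $V_t=\sum_{i\le t}\|g_i\|_\infty^2$ and $\beta_t=\sqrt{\ell/V_t}$. Set
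$$\mathrm{EW}(g_1,\dots,g_t)=\left(\frac{\sinh(\beta_t\theta_{t,i})}{\sum_{i'\in G}\cosh(\beta_t\theta_{t,i'})}\right)_{i\in G},$$
with value $0$ if $V_t=0$. This vector has $\ell_1$ norm at most $1$.

Third, we keep the base points of the queries sparse by Maurey's sampling, as in [18]. Let $\mathrm{Sp}(v)$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_i)\mathbf e_i$ with probability $|v_i|/\|v\|_1$, and let $\mathrm{Sp}(0)=0$. Then $\mathrm{Sp}(v)$ is $m$-sparse, has mean $v$, and satisfies $\mathbb E\|\mathrm{Sp}(v)-v\|^2\le\|v\|_1^2/m$.

> **Algorithm 1: Pass$(c,S,\mathcal G,T,\Lambda)$**
>
> Set $\eta=K/(\nu T)$, $w_1=(a_1,b_1)=0\in\mathbb R^S\times\mathbb R^{\mathcal G}$, and $z_{1,G}=0$ for $G\in\mathcal G$. For $t=1,\dots,T$:
> 1. Set $x_t=c+a_t+\sum_Gb_{t,G}z_{t,G}$ and $y_t=c+\mathrm{Sp}(x_t-c)$.
> 2. Compute $g_t=\hat\nabla f_{\xi_t}(y_t)$ and $U_t=\eta\,(\sum_{i\le t}\|g_i\|_*^2)^{1/2}$. If $U_t>\Lambda$, stop and **reject**.
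> 3. Set $h_t=\big(g_{t,S},(\langle g_t,z_{t,G}\rangle)_{G}\big)$ and $w_{t+1}=(a_{t+1},b_{t+1})=\frac T{T+1}(w_t-\eta h_t)$.
> 4. Set $z_{t+1,G}=\mathrm{EW}(g_{1,G},\dots,g_{t,G})$ for each $G$.
>
> If no rejection occurred, **accept** and return $\mathcal H(\bar x)$, where $\bar x=\frac1T\sum_tx_t$.

> **Algorithm 2: MZOHT**
>
> Set $c_0=0$. For $j=1,\dots,J$:
> 1. Set $R_j=2^{-j}R$ and $\Lambda_j=R_j/\sqrt\ell$. Draw $(S,\mathcal G)$ for the center $c_{j-1}$.
> 2. Set $T_0=\lceil400(Kr\kappa^2+K^2\Sigma^2/(\nu\Lambda_j)^2)\rceil$.
> 3. Run Pass$(c_{j-1},S,\mathcal G,T,\Lambda_j)$ with fresh randomness for $T=T_0,2T_0,4T_0,\dots$ until it accepts. Call its output $c_j$.
>
> Return $\hat x=c_J$.

Every query is made at a $k$-sparse point or at an $s_2$-sparse perturbation of one.

The acceptance test is what removes the dimension from the rate. A stage is long only when $x^*$ has undiscovered entries near the current scale. Each entry is near only a bounded number of scales, so its logarithmic search cost is paid essentially once.

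## 4 Convergence analysis

Define
$$N(\varepsilon)=\kappa^2\Big(k^*+\frac d{s_2}\Big)\Big(J+\ell\min\Big\{k^*,\frac d{s_2},J\Big\}\Big)+\frac{\ell\,\Gamma}{\nu^2\varepsilon^2}.$$

**Theorem 1** (proof in Appendix D.1). *Let Assumptions 1–3 hold with $s=2k=O(\kappa k^*)$, and let $s_2\in[d]$. If $2^{16}\zeta/\nu\le\varepsilon\le R/2$, then MZOHT makes $O(N(\varepsilon))$ queries in expectation and returns a $k^*$-sparse vector with*
$$\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2.$$

**Remark 2 (The remaining floor).** The quantity $\zeta\le\sqrt{k^*}\|\nabla f(x^*)\|_\infty$ involves only the mean gradient. It vanishes when $x^*$ is stationary, however noisy the samples are. In contrast, the system error of [1] is of order $\sqrt d\,\sigma/\nu$ for the parameters of its Corollary 2.

A floor of order $\zeta/\nu$ in distance is unavoidable. If $f=\frac\nu2\|x-\theta\|^2$ and $\theta$ has exactly $2k^*$ nonzero entries, all equal, then two best $k^*$-sparse vectors lie $\sqrt2\,\zeta/\nu$ apart.

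In objective value there is no floor.

**Theorem 2** (proof in Appendix D.2). *Let Assumptions 1–3 hold with $s=2k$. For every $0<\varepsilon\le R/2$, MZOHT followed by passes of fixed length returns a $k$-sparse vector $\hat y$ with*
$$\mathbb Ef(\hat y)\le f(x^*)+6\nu\varepsilon^2.$$
*The expected number of queries is $O(N(\varepsilon)+\kappa^2n\ell\log(2\kappa))$. The passes of fixed length alone give the same guarantee with a deterministic count of $O(\kappa^2n\ell J+\ell\Gamma/(\nu\varepsilon)^2)$.*

**Remark 3 (Convex samples).** If every $f_\xi$ is also convex and $L$-smooth, then Theorem 1 holds with $\kappa$ in place of $\kappa^2$, in both $T_0$ and $N(\varepsilon)$. See the end of Appendix D.1.

### 4.1 Dependence of the query complexity on the dimension

Taking $s_2=d$ in Theorem 1 gives the following. Unlike Corollary 2 of [1], it requires no global smoothness constant.

**Corollary 1.** *For $s_2=d$, MZOHT uses two queries per sample, and its expected number of queries is*
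$$O\Big(\kappa^2k^*\log\frac R\varepsilon+\kappa^2k^*\log\frac{4d}{k^*}+\frac{k^*\sigma_2^2}{\nu^2\varepsilon^2}\log\frac{4d}{k^*}\Big).$$

The bound stated in [1] has no counterpart of the middle term. That bound cannot hold as stated.

**Proposition 2** (proof in Appendix D.3). *Run SZOHT from $0$ on $f_\xi(x)=\frac12\|x-\mathbf e_1\|^2$, with $s_2=d$, $q$ random directions and $k$ retained coordinates. Fix $q$, $k$ and $t$, and let the step size and the smoothing radius depend arbitrarily on $d$. Then*
$$\liminf_{d\to\infty}\mathbb E\|x^{(t)}-\mathbf e_1\|\ge1.$$

Here $\kappa=k^*=1$ and $\sigma=0$. Theorem 1 and Corollary 2 of [1] would therefore give geometric decay, uniformly in $d$, once the smoothing radius is small. Their proof applies a moment bound for a fixed support to the support of the next iterate, which depends on the random directions.

### 4.2 Lower bounds

A general algorithm may query any point on any old or new sample, adaptively and with random stopping. A *two-point* algorithm observes a single difference $f_\xi(x)-f_\xi(x')$ from each sample, as in Corollary 1.

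**Theorem 3** (proof in Appendix D.4). *Let $\varepsilon\le cR$. Consider instances in which $f$ is $\nu$-strongly convex on $\mathbb R^d$ and has a $k^*$-sparse minimizer $x^*$ with $\|x^*\|\le R$. Suppose an algorithm achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$, with at most $N$ queries in expectation, on every instance of the class indicated.*

*(a) If every $f_\xi$ is $L$-smooth, $\sigma=0$ and $C\le\kappa\le e^{k^*}$, then*
$$N\ge c\,\kappa^2k^*\log(R/\varepsilon).$$

*(b) If every $f_\xi$ is $\nu$-smooth and only $\sigma_2$ is prescribed, then $N\ge ck^*\sigma_2^2/(\nu\varepsilon)^2$. If only $\sigma$ is prescribed, then $N\ge ck^*d\sigma^2/((\nu\varepsilon)^2\log(2d))$.*

*(c) If the algorithm is two-point, the class is given by Assumption 2 with $s=d$ and by the bound $\sigma_2$, and $d\ge Ck^*$ and $C\le\kappa\le e^{k^*}$, then*
$$N\ge c\,\frac{k^*\ell}{\log\log d}\Big(\kappa^2+\frac{\sigma_2^2}{\nu^2\varepsilon^2}\Big).$$

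For $\sigma=0$, $C\le\kappa\le e^{k^*}$ and $\varepsilon\le cRk^*/d$, the query complexity under the assumptions of [1] is therefore $\Theta(\kappa^2k^*\log(R/\varepsilon))$. In the setting of (c), the whole bound of Corollary 1 is optimal up to a factor $\log\log d$.

## 5 Conclusion

Under RSC and RSS, sparse zeroth-order optimization admits an optimal linear rate that does not depend on the dimension, with $O(\kappa k^*)$ coordinates and no system error in objective value. We have not proved that the dependence on $s_2<d$ is optimal, and the lower bound on the rate does not cover $\kappa>e^{k^*}$. Our absolute constants are large, so the comparisons above concern orders of growth. We make no empirical claims.

## References

1. W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. NeurIPS, 2022.
2. W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. ICML, 2025.
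3. X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding. ICLR, 2024.
4. P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
5. N. Nguyen, D. Needell, T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. IEEE Trans. Inf. Theory, 2017.
6. K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization. ICML, 2022.
7. H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
8. H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO). SIAM J. Optim., 2022.
9. R. Qiu, H. Tong. Gradient compressed sensing. ICML, 2024.
10. H. Liu, Y. Yang. A dimension-insensitive algorithm for stochastic zeroth-order optimization. arXiv:2104.11283.
11. A. Agarwal, S. Negahban, M. J. Wainwright. Stochastic optimization and sparse statistical recovery. arXiv:1207.4421.
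12. A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
13. J. Duchi, M. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. IEEE Trans. Inf. Theory, 2015.
14. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
15. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
16. J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Inf. Comput., 1997.
17. F. Orabona, D. Pál. Scale-free online learning. Theor. Comput. Sci., 2018.
18. S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
19. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.
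20. E. Price, D. P. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.

# Supplementary material

## A Notation and definitions

Fix a center $c$, a set $S$ and a partition $\mathcal G$. Put $\|v\|_{\mathcal G}^2=\sum_G\|v_G\|_1^2$. From the definitions,
$$\sum_G\|g_G\|_\infty^2\le\|g\|_*^2,\qquad \|g\|_\infty^2\le\|g\|_*^2/r. \tag{4}$$
Hölder's inequality in each of the $k^*$ groups, followed by Cauchy–Schwarz, gives
$$|\langle g,v\rangle|\le\|g\|_*\|v\|_{\mathcal G},\qquad|\langle\nabla f(x^*),v\rangle|\le\zeta\|v\|_{\mathcal G}. \tag{5}$$

Write $x^*=c+a^*+\sum_Gb_G^*z_G^*$, where $a^*=(x^*-c)_S$, $b_G^*=\|x^*_{G\setminus S}\|_1$, and $z_G^*\in\mathbb R^G$ has $\|z^*_G\|_1\le1$. Put
$$w^*=(a^*,b^*),\qquad M=\min\{\|w^*\|,\ \|x^*_{S^c}\|_1/\sqrt r\}.$$
Each group meets $S$ once, so $\|x_t-c\|_{\mathcal G}^2\le2\|w_t\|^2$ and $\|x^*-c\|_{\mathcal G}^2\le2\|w^*\|^2$. Hence
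$$\|x_t-c\|_1^2\le2k^*\|w_t\|^2,\qquad\|x_t-x^*\|_{\mathcal G}^2\le4(\|w_t\|^2+\|w^*\|^2). \tag{6}$$
Two coordinates outside $S$ share a group with probability at most $1/k^*$. Averaging over the partition therefore gives
$$\mathbb E_{\mathcal G}\|w^*\|^2\le\|x^*-c\|^2+\|x^*_{S^c}\|_1^2/k^*\le2\|x^*-c\|^2. \tag{7}$$
We also use $\|\mathcal H(x)-x^*\|\le2\|x-x^*\|$, which follows from $\|\mathcal H(x)-x\|\le\|x^*-x\|$.

Within a pass, $\mathbb E_t$ denotes expectation conditional on everything before $y_t$ is drawn. We set $U_0=0$ and
$$e_t^2=\mathbb E_t\|y_t-x^*\|^2,\qquad \Delta_t=\mathbb E_tf(y_t)-f(x^*),\qquad Y_t=\eta\langle g_t,x_t-x^*\rangle+\frac{\|w_t\|^2}{2T}.$$
Since $\mathbb E_ty_t=x_t$, we have $\|x_t-x^*\|\le e_t$.

## B Auxiliary lemmas

**Lemma B.1.** *Let $\log(2|G|)\le\ell$ and $z_i=\mathrm{EW}(g_1,\dots,g_{i-1})$. For all $t$ and all $z$ with $\|z\|_1\le1$,*
$$\sum_{i\le t}\langle g_i,z_i-z\rangle\le7\sqrt{\ell V_t}.$$

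*Proof.* Let $\Phi_\beta(\theta)=\beta^{-1}\log(|G|^{-1}\sum_i\cosh\beta\theta_i)$ and $\Phi_\infty=\|\cdot\|_\infty$. This function is nondecreasing in $\beta$, is $1$-Lipschitz for $\|\cdot\|_\infty$, and is at least $\|\theta\|_\infty-\ell/\beta$. Its second derivative in a direction $g$ is at most $\beta\|g\|_\infty^2$. Also $z_i$ is a subgradient of $\Phi_{\beta_{i-1}}$ at $\theta_{i-1}$. With $\gamma_i=\|g_i\|_\infty$, these facts give
$$\Phi_{\beta_i}(\theta_i)\le\Phi_{\beta_{i-1}}(\theta_{i-1})-\langle g_i,z_i\rangle+\min\{2\gamma_i,\ \beta_{i-1}\gamma_i^2/2\}.$$

Steps with $\gamma_i=0$ can be ignored. For the others, the minimum is at most $\sqrt{8\ell}\,\gamma_i^2/\sqrt{V_i}$: use its first entry if $\gamma_i^2\ge V_{i-1}$, and its second otherwise. Now sum over $i$, using $\sum_{i\le t}\gamma_i^2/\sqrt{V_i}\le2\sqrt{V_t}$ and $\Phi_{\beta_t}(\theta_t)\ge\langle\theta_t,z\rangle-\sqrt{\ell V_t}$. The resulting constant is $1+2\sqrt8<7$. ∎

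**Lemma B.2 (pathwise bound).** *For every $t\le T$ such that no rejection has occurred by step $t$,*
$$\sum_{i\le t}Y_i+\tfrac12\|w_{t+1}-w^*\|^2\le\|w^*\|^2+U_t^2+7\sqrt\ell\,MU_t.$$

*Proof.* We have the identity
$$\langle g_i,x_i-x^*\rangle=\langle h_i,w_i-w^*\rangle+\sum_Gb_G^*\langle g_i,z_{i,G}-z_G^*\rangle.$$

For the first term, let $w'=w_i-\eta h_i=(1+1/T)w_{i+1}$. Then
$$\eta\langle h_i,w_i-w^*\rangle=\tfrac12\|w_i-w^*\|^2-\tfrac12\|w'-w^*\|^2+\tfrac{\eta^2}2\|h_i\|^2,$$
$$\|w'-w^*\|^2\ge\|w_{i+1}-w^*\|^2+\tfrac2T\langle w_{i+1},w_{i+1}-w^*\rangle\ge\|w_{i+1}-w^*\|^2+\tfrac1T(\|w_{i+1}\|^2-\|w^*\|^2).$$
By (4), $\|h_i\|^2\le2\|g_i\|_*^2$. Summing, with $w_1=0$ and $t\le T$, gives
$$\sum_{i\le t}\Big(\eta\langle h_i,w_i-w^*\rangle+\frac{\|w_i\|^2}{2T}\Big)+\tfrac12\|w_{t+1}-w^*\|^2\le\|w^*\|^2+U_t^2.$$

For the second term, put $U_{t,G}^2=\eta^2\sum_{i\le t}\|g_{i,G}\|_\infty^2$. Since $2|G|\le4d/k^*$, Lemma B.1 bounds its total contribution by $7\sqrt\ell\sum_Gb_G^*U_{t,G}$. By (4), $\sum_GU_{t,G}^2\le U_t^2$ and $U_{t,G}\le U_t/\sqrt r$. Hence $\sum_Gb_G^*U_{t,G}\le MU_t$. ∎

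**Lemma B.3 (drift).** *At every step,*
$$T\,\mathbb E_tY_t\ge K\big(\Delta_t/\nu+\tfrac38e_t^2-2\delta^2\big)+\tfrac38\|w_t\|^2.$$

*Proof.* Since $\|y_t-x^*\|_0\le s$, RSC gives
$$\mathbb E_t\langle\nabla f(y_t),y_t-x^*\rangle\ge\Delta_t+\tfrac\nu2e_t^2.$$
Let $y'$ be a conditionally independent copy of $y_t$, so that $\|y_t-y'\|_0\le2m\le s$. By Jensen's inequality, Assumption 2 also holds for $f$. Using (6) and (2),
$$\mathbb E_t\langle\nabla f(y_t),y_t-x_t\rangle=\tfrac12\mathbb E_t\langle\nabla f(y_t)-\nabla f(y'),y_t-y'\rangle\le L\,\mathbb E_t\|y_t-x_t\|^2\le\frac{2Lk^*\|w_t\|^2}{m}\le\frac{\nu\|w_t\|^2}{8K}.$$
Subtracting gives a lower bound on $\mathbb E_t\langle\nabla f(y_t),x_t-x^*\rangle$. By Proposition 1(a), replacing $\nabla f(y_t)$ with $g_t$ loses at most $\nu\delta e_t\le\nu(e_t^2/8+2\delta^2)$. Multiply by $T\eta=K/\nu$ and add $\|w_t\|^2/2$. ∎

## C Proof of Proposition 1

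There are $\lceil k^*/r\rceil\le\lceil d/s_2\rceil\le2d/s_2$ bands, and hence at most $3d/s_2$ blocks. One further query evaluates $f_\xi(y)$. The last two inequalities of the proposition follow from $r\le1+k^*s_2/d$.

Let $Q(v)=\sum_I\langle v,u_I\rangle u_I$. Then $\mathbb E_uQ(v)=v$ and
$$\mathbb E_u\|Q(v)\|_*^2=r\sum_H\mathbb E_u\max_{I\subseteq H}\langle v,u_I\rangle^2\le\min\{r\|v\|^2,\ 8\ell k^*s_2\|v\|_\infty^2\}. \tag{8}$$
The first bound replaces the maximum by a sum.

For the second bound, note that $r\le s_2$, so a band has at most $\lceil d/k^*\rceil$ blocks. With $V=s_2\|v\|_\infty^2$, each Rademacher sum satisfies $\mathbb E\exp(\langle v,u_I\rangle^2/(4V))\le\sqrt2$. The expected maximum in a band is therefore at most $4V\log(\sqrt2\lceil d/k^*\rceil)\le4V\ell$. Finally, $r\lceil k^*/r\rceil\le2k^*$.

Now decompose
$$\hat\nabla f_\xi(y)=Q\big(\nabla f_\xi(y)-\nabla f_\xi(x^*)\big)+Q\big(\nabla f_\xi(x^*)\big)+\rho, \tag{9}$$
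where $\rho=\sum_I\rho_Iu_I$ and $\rho_I=\int_0^1\langle\nabla f_\xi(y+t\mu u_I)-\nabla f_\xi(y),u_I\rangle\,dt$.

Applying Assumption 2 one coordinate at a time gives $(\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2)^{1/2}\le L\|x-x'\|_1$ for all $x,x'$. Hence $\mathbb E\rho_I^2\le L^2\mu^2|I|^3$, and
$$\mathbb E\|\rho\|^2\le L^2\mu^2d^4\le\nu^2\delta^2.$$
This proves (a). Part (b) follows from (8), (9) and $\|\rho\|_*^2\le r\|\rho\|^2$. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 1

The hypothesis on $\varepsilon$ says that $\zeta\le\nu\delta$. We first analyze one stage, conditionally on its center and partition. Write $\Lambda$ for its threshold, and put
$$\alpha=Kr\kappa^2,\qquad\alpha'=\frac{K^2\Sigma^2}{\nu^2\Lambda^2},\qquad B=\|w^*\|^2+\Lambda^2+7\sqrt\ell\,M\Lambda+\frac{\varepsilon^2}4.$$
Thus $T_0=\lceil400(\alpha+\alpha')\rceil$ and $\varepsilon^2/4=64K^2\delta^2$.

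**Lemma D.1.** *The output $c'$ of the stage satisfies $\mathbb E\|c'-x^*\|^2\le96B/K$. The stage takes at most $6(T_0+120\alpha B/\Lambda^2)$ iterations in expectation.*

*Proof.* Consider a pass of length $T\ge T_0$. Define
$$W_t=\|w_t\|^2+B,\qquad Z_t=Y_t+\frac B{2T}=\eta\langle g_t,x_t-x^*\rangle+\frac{W_t}{2T},\qquad p_t=\mathbb E_tZ_t,$$
$$D_t=\nu^{-1}\,\mathbb E_t\big[f(y_t)-f(x^*)-\langle\nabla f(x^*),y_t-x^*\rangle\big].$$
RSC gives $D_t\ge e_t^2/2$.

*Step 1: conditional moments.* By (5), $\Delta_t/\nu\ge D_t-\delta\|x_t-x^*\|_{\mathcal G}$. By (6),
$$K\delta\|x_t-x^*\|_{\mathcal G}\le\tfrac18(\|w_t\|^2+\|w^*\|^2)+8K^2\delta^2.$$
Since $\frac18\|w^*\|^2+10K^2\delta^2\le B/4$, Lemma B.3 yields
$$Tp_t\ge KD_t+W_t/4. \tag{10}$$
Proposition 1(b), (10) and $K\delta^2\le W_t/4$ give
$$\eta^2\mathbb E_t\|g_t\|_*^2\le\frac{3K^2}{T^2}\Big(2r\kappa^2D_t+r\delta^2+\frac{\Sigma^2}{\nu^2}\Big)\le\frac{6\alpha p_t}T+\frac{3\alpha'\Lambda^2}{T^2}. \tag{11}$$
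By (5) and (6), $Z_t^2\le8W_t\eta^2\|g_t\|_*^2+W_t^2/(2T^2)$. Using $\Lambda^2\le W_t\le4Tp_t$, we obtain
$$\mathbb E_tZ_t^2\le(48\alpha+96\alpha'+2)\frac{W_tp_t}T\le\frac{T_0}{T}\cdot\frac{W_t}4\,p_t. \tag{12}$$

*Step 2: a stopped second-moment bound.* Let $\tau$ be the rejection time, or $T$ if the pass accepts. Whenever $U_t\le\Lambda$, Lemma B.2 gives
$$\sum_{i\le t}Z_i+\tfrac12\|w_{t+1}-w^*\|^2\le\tfrac32B. \tag{13}$$
Let $X_t=3B-\sum_{i\le t}Z_i$. For $t\le\tau$, inequality (13) applies at $t-1$. Together with $W_t\le2\|w_t-w^*\|^2+3B$, it shows that $X_{t-1}\ge W_t/4$. So (12) implies
$$\mathbb E_tZ_t^2\le(T_0/T)\,X_{t-1}p_t\qquad(t\le\tau).$$

For $t\le\tau$ we have $\|w_t\|\le\sqrt{2T}\Lambda$, so all the following expectations are finite. Expanding the square,
$$0\le\mathbb EX_\tau^2=9B^2+\mathbb E\sum_{t\le\tau}(Z_t^2-2X_{t-1}p_t)\le9B^2-\mathbb E\sum_{t\le\tau}X_{t-1}p_t.$$
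Hence $\mathbb E\sum_{t\le\tau}Z_t^2\le9B^2T_0/T$. Put $\mathcal M=\sum_{t\le\tau}(p_t-Z_t)$. Then
$$\mathbb E|\mathcal M|\le3B\sqrt{T_0/T},\qquad \mathbb E\sum_{t\le\tau}p_t=\mathbb E\sum_{t\le\tau}Z_t\le\tfrac32B+\mathbb E|Z_\tau|\le5B. \tag{14}$$
The first bound uses orthogonality of martingale increments. The second uses (13) at $\tau-1$.

*Step 3: cost.* Let $T^*=T_0+120\alpha B/\Lambda^2$. By Markov's inequality, (11) and (14),
$$\mathbb P(\text{reject})\le\frac{\mathbb EU_\tau^2}{\Lambda^2}\le\frac{30\alpha B/\Lambda^2+3\alpha'}T\le\frac{T^*}{4T}.$$
The passes shorter than $T^*$ have total length at most $2T^*$. The remaining passes have expected total length at most $2T^*\sum_{i\ge0}2^i4^{-i}=4T^*$.

*Step 4: accuracy.* If the pass accepts, then (10) and (13) give
$$\tfrac K2\|\bar x-x^*\|^2\le\sum_{t\le T}p_t\le\tfrac32B+|\mathcal M|.$$
Bound $|\mathcal M|$ for the accepted pass by its sum over all executed passes. By (14), the output of the stage satisfies
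$$\tfrac K2\mathbb E\|\bar x-x^*\|^2\le\tfrac32B+3B\sum_{i\ge0}2^{-i/2}\le12B.$$
Thresholding multiplies the squared error by at most $4$. ∎

We now sum over the stages. The term $7\sqrt\ell M\Lambda_j$ has two bounds. From $M\le\|w^*\|$,
$$7\sqrt\ell\,M\Lambda_j\le\|w^*\|^2+13\ell\Lambda_j^2.$$
Alternatively, put $\vartheta_j=7\Lambda_j\sqrt{\ell/r}$ and split the entries of $x^*_{S^c}$ at magnitude $\vartheta_j$. Since $\|x^*_{S^c}\|\le\|w^*\|$,
$$7\sqrt\ell\,M\Lambda_j\le\vartheta_j\|x^*_{S^c}\|_1\le\|w^*\|^2+\vartheta_j\sum_{i:\,|x_i^*|\le\vartheta_j}|x_i^*|.$$
So the term is at most $\|w^*\|^2+\pi_j\Lambda_j^2$, where
$$\pi_j=\min\Big\{13\ell,\ \frac{49\ell}r\sum_{i:\,|x_i^*|\le\vartheta_j}\frac{|x_i^*|}{\vartheta_j}\Big\}$$
is deterministic. The thresholds $\vartheta_j$ halve at each stage, so each nonzero entry of $x^*$ contributes at most $2$ to the inner sums over all stages. As $k^*/r\le\min\{k^*,d/s_2\}$,
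$$\sum_{j\le J}\pi_j\le98\,\ell\min\{k^*,\,d/s_2,\,J\}. \tag{15}$$

Let $B_j$ be the value of $B$ in stage $j$. Put $\omega_j=\mathbb EB_j/\Lambda_j^2$ and $\omega_0=32\ell$. In stage $j$, inequality (7) gives
$$2\mathbb E\|w^*\|^2\le4\mathbb E\|c_{j-1}-x^*\|^2\le\tfrac12\omega_{j-1}\Lambda_j^2.$$
The last step uses $\|x^*\|\le R$ when $j=1$, and Lemma D.1 with $1536/K\le1/2$ when $j>1$. Also $\varepsilon^2/4\le R_J^2=\ell\,4^{j-J}\Lambda_j^2$. Therefore
$$\omega_j\le\tfrac12\omega_{j-1}+1+\pi_j+\ell\,4^{j-J}. \tag{16}$$
By induction $\omega_j\le32\ell$. Lemma D.1 then gives
$$\mathbb E\|c_J-x^*\|^2\le\frac{96\cdot32}KR_J^2\le\varepsilon^2.$$

Summing (16) gives $\sum_j\omega_j=O(J+\ell+\sum_j\pi_j)$. By Lemma D.1 and (15), the expected number of iterations is
$$O\Big(r\kappa^2\big(J+\ell\min\{k^*,d/s_2,J\}\big)+\frac{\ell\Sigma^2}{\nu^2\varepsilon^2}\Big).$$
Multiplying by $4d/s_2$ and applying Proposition 1 proves the theorem. ∎

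*Proof of Remark 3.* If the samples are convex and $L$-smooth, the standard gradient inequality for such functions gives $\mathbb E_t\|\nabla f_{\xi_t}(y_t)-\nabla f_{\xi_t}(x^*)\|^2\le2\kappa\nu^2D_t$. By (8) and (9), inequality (11) then holds with $\kappa$ in place of $\kappa^2$. The rest of the proof is unchanged, with $\alpha=Kr\kappa$. ∎

### D.2 Proof of Theorem 2

*Passes of fixed length.* Start from a $k^*$-sparse $c_0$ with $\mathbb E\|c_0-x^*\|^2\le R^2$. In stage $j=1,\dots,J$, draw a partition and run one pass with $\Lambda=\infty$ and
$$T=\big\lceil336K\ell\big(r\kappa^2+\Sigma^2/(\nu R_j)^2\big)\big\rceil.$$
At the end, choose stage $j$ with probability proportional to $8^j$. Let $\hat y$ be a uniformly chosen point $y_t$ of that stage.

Let $\bar\Delta_j$ and $\bar e_j^2$ be the averages of $\mathbb E\Delta_t$ and $\mathbb Ee_t^2$ over stage $j$. They are finite, by induction on $t$ and Proposition 1(b). The right side of Lemma B.2 at $t=T$ is at most $2\|w^*\|^2+14\ell U_T^2$. Since $\delta\le R_j$, Proposition 1(b) and the choice of $T$ give
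$$14\ell\,\mathbb EU_T^2\le\tfrac K8(\bar e_j^2+2R_j^2).$$
Combining this with Lemma B.3 and (7),
$$\bar\Delta_j/\nu+\tfrac14\bar e_j^2\le\tfrac4K\mathbb E\|c_{j-1}-x^*\|^2+3R_j^2.$$

Put $\mathcal E_j=\frac1{16}\mathbb E\|c_j-x^*\|^2$. For $j\ge1$ we have $\mathcal E_j\le\frac14\bar e_j^2$, so
$$\bar\Delta_j/\nu+\mathcal E_j\le\tfrac18\mathcal E_{j-1}+3R_j^2.$$
Multiply by $8^j$ and telescope; this needs no sign condition on $\bar\Delta_j$. We get
$$\sum_j8^j\bar\Delta_j/\nu\le R^2/16+3R^2\sum_{j=1}^J2^j\le6\cdot2^JR^2.$$
Dividing by $\sum_j8^j\ge8^J$ yields $\mathbb Ef(\hat y)-f(x^*)\le6\nu R_J^2\le6\nu\varepsilon^2$. The number of queries is $O(\kappa^2n\ell J+\ell\Gamma/(\nu\varepsilon)^2)$.

*Warm start.* Let $\bar\zeta=\min\{\sigma_2,\sqrt{k^*}\sigma\}\ge\zeta$ and $\varepsilon_1=\max\{2\varepsilon,2^{16}\bar\zeta/\nu\}$. If $\varepsilon_1\le R/2$, obtain $c_0$ from Theorem 1 at accuracy $\varepsilon_1$, at cost $O(N(\varepsilon))$, and replace $R$ by $\varepsilon_1$. Otherwise keep $c_0=0$ and $R<2\varepsilon_1$.

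In both cases $O(\log(2+\bar\zeta/(\nu\varepsilon)))$ stages remain. The claimed count follows from $\kappa^2\log(2+x)\le\kappa^2(1+\log(2\kappa))+x^2$ and $n\bar\zeta^2\le2\Gamma$. ∎

### D.3 Proof of Proposition 2

SZOHT steps along a linear combination of $q$ independent uniform unit vectors, and then keeps the $k$ entries of largest magnitude. Represent these unit vectors as normalized Gaussians. Entry $i$ of the step is then $\langle a,Z_i\rangle$, where $Z_1,\dots,Z_d$ are independent standard Gaussians in $\mathbb R^q$ and $a\in\mathbb R^q$ may depend on all of them.

Consider the $q$ open unit balls centered at $\sqrt q(\|Z_1\|+2)\mathbf e_j$, for $j\in[q]$. With probability tending to $1$ as $d\to\infty$, each of them contains more than $2k$ of the $Z_i$. Every $a\ne0$ has an entry with $|a_j|\ge\|a\|/\sqrt q$. On this event, more than $2k$ indices therefore satisfy
$$|\langle a,Z_i\rangle|>\|a\|\|Z_1\|\ge|\langle a,Z_1\rangle|.$$
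More than $k$ of these indices lie outside the current support. So a zero first entry remains zero after thresholding, as it also does when $a=0$. A union bound over the $t$ steps gives $\mathbb P(x_1^{(t)}=0)\to1$. ∎

### D.4 Proof of Theorem 3

Notation in this subsection is local. We use two devices.

*Cutoffs.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define
$$\phi[v,\theta,\rho](x)=\langle v,x-\theta\rangle\,\chi(\|x-\theta\|^2/\rho^2).$$
This function is linear in $v$, vanishes outside the open ball $\mathbb B(\theta,\rho)$, and has gradient $v$ on $\mathbb B(\theta,\rho/2)$. Its Hessian is supported in the shell between these two balls, and has norm at most $C_0\|v\|/\rho$.

*Gaussian measurements.* Suppose each query reveals one linear functional of one of several independent copies of $N(\theta,\varsigma^2I)$. Apply Gram–Schmidt to the functionals used on each copy. Each query is then either redundant or equivalent to observing $\langle u,\theta\rangle$ plus fresh $N(0,\varsigma^2)$ noise, where $u$ is a unit vector determined by the past.

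**Part (a).** By scaling, take $\nu=1/2$ and $L=\kappa/2$. We work in $\mathbb R^{k^*}$; each remaining coordinate contributes the known term $x_i^2/2$.

Let $C_1=\max\{8,4C_0\}$. Choose absolute constants $\alpha\le1/4$ small and $C_2$ large so that, for all $k^*\ge1$ and $Z\sim N(0,I_{k^*})$,
$$e^{3k^*}\Big(\tfrac43(\sqrt{2e}\,C_1\alpha)^{k^*}+\mathbb P\big(\|Z\|>C_2\sqrt{k^*}\big)\Big)\le\tfrac14. \tag{17}$$
Put $a_j=\alpha^jR$ and $\rho_j=C_1a_{j+1}$. Let $J$ be the largest integer with $\rho_J\ge2\varepsilon$, so that $J\ge c\log(R/\varepsilon)$.

*The instance.* Draw $v_1,\dots,v_J$ independently from $N(0,I/k^*)$ conditioned on $\|v_j\|\le2$. Put $\theta_j=\sum_{i=1}^ja_iv_i$ and $\mathbb B_j=\mathbb B(\theta_j,\rho_j)$ for $0\le j\le J$. Since $2+C_1\alpha\le C_1/2$, we have $\mathbb B_j\subseteq\mathbb B(\theta_{j-1},\rho_{j-1}/2)$. The balls are therefore nested, and their shells are disjoint.

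A sample is $\xi=(\xi_1,\dots,\xi_J)$, where
$$\xi_j=\frac\lambda{\sqrt{k^*}}Z_j\,\mathbf 1\{\|Z_j\|\le C_2\sqrt{k^*}\},$$
the $Z_j$ are independent standard Gaussians, and $\lambda\ge1$. Define
$$f_\xi(x)=\tfrac12\|x\|^2+\sum_{j=1}^Ja_j\Big(\phi[\xi_j,\theta_j,\rho_j](x)-\phi[v_j+\xi_j,\theta_{j-1},\rho_{j-1}](x)\Big).$$

Since $\mathbb E\xi_j=0$ and the shells are disjoint, $\|\nabla^2f-I\|\le2C_0/C_1\le1/2$. Likewise $\|\nabla^2f_\xi\|\le C_3\lambda$ for an absolute constant $C_3\ge1$. Take $\lambda=\kappa/(2C_3)$, which is at least $1$ when $\kappa\ge C$. For every $\xi$,
$$\nabla f_\xi(\theta_J)=\theta_J-\sum_ja_jv_j=0.$$
The instance thus belongs to the class, with $x^*=\theta_J$ and $\|x^*\|\le R$.

*The cost of one level.* Treat the output as one extra query. Let $t_j$ be the index of the first query in $\mathbb B_j$, or $\infty$ if there is none. Let $n_0=\lfloor\lambda^2k^*\rfloor\le e^{3k^*}$. We claim that
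$$\mathbb P(t_{j-1}<\infty,\ t_j<t_{j-1}+n_0)\le1/4. \tag{18}$$

Condition on the algorithm's seed, on $v_1,\dots,v_{j-1}$, and on $\xi_1,\dots,\xi_{j-1}$ for all samples. These determine the run until query $t_{j-1}$ is issued, because all terms of index at least $j$ vanish outside $\mathbb B_{j-1}$. Outside $\mathbb B_j$, a query reveals at most one known linear functional of $v_j+\xi_j$.

Consider an auxiliary run of $n_0$ queries, starting at $t_{j-1}$. It always uses the formula valid outside $\mathbb B_j$, and it does not truncate $Z_j$. It agrees with the real run until it queries a point of $\mathbb B_j$ or touches a sample with $\|Z_j\|>C_2\sqrt{k^*}$. The latter event has probability at most $n_0\mathbb P(\|Z\|>C_2\sqrt{k^*})$.

To bound the former event, first give $v_j$ the unconditioned prior $N(0,I/k^*)$. At any time in the auxiliary run, its posterior is Gaussian with precision $k^*(I+\lambda^{-2}\sum uu^\top)$, where the sum runs over at most $n_0$ unit vectors. This matrix has trace at most $2(k^*)^2$, and hence determinant at most $(2k^*)^{k^*}$. The posterior density is therefore at most $(k^*/\pi)^{k^*/2}$.

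A given query lies in $\mathbb B_j$ only if $v_j$ lies in a known ball of radius $C_1\alpha$. That ball has volume at most $(2\pi e/k^*)^{k^*/2}(C_1\alpha)^{k^*}$, so the probability is at most $(\sqrt{2e}\,C_1\alpha)^{k^*}$. Conditioning on $\|v_j\|\le2$ multiplies it by at most $4/3$. A union bound and (17) prove (18).

*Conclusion.* Markov's inequality gives $\mathbb P(t_J<\infty)\ge3/4$. By (18), for each $j$ the event $\{t_J<\infty,\ t_j-t_{j-1}\ge n_0\}$ has probability at least $1/2$. When $t_J<\infty$, the number of queries is at least $t_J-t_0$. Hence $N\ge Jn_0/2$. ∎

**Part (b).** This argument follows the adaptive sensing bound of [19]. Let
$$f_\xi(x)=\tfrac\nu2\|x\|^2-\nu\langle\theta+\varsigma Z,x\rangle,\qquad Z\sim N(0,I_d).$$
Take disjoint sets $G_1,\dots,G_{k^*}$ of size $p=\lfloor d/k^*\rfloor$, and put $a=4\varepsilon/\sqrt{k^*}$. Independently for each $j$, let $\theta_{G_j}$ be zero with probability $1/2$, and otherwise equal to $a\mathbf e_i$ with $i$ uniform in $G_j$.

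Let $\mathrm{TV}_j$ be the total variation distance between the laws of the transcript given $\theta_{G_j}=0$ and given $\theta_{G_j}\ne0$. The test $\|\hat x_{G_j}\|\ge a/2$ errs with probability at least $(1-\mathrm{TV}_j)/2$, and an error forces $\|(\hat x-\theta)_{G_j}\|\ge a/2$. Thus $\varepsilon^2\ge\frac{a^2}8\sum_j(1-\mathrm{TV}_j)$, which gives $\sum_j\mathrm{TV}_j\ge k^*/2$.

Pinsker's inequality, convexity and the chain rule for relative entropy give
$$2\,\mathrm{TV}_j^2\le\frac{a^2}{2\varsigma^2p}\,\mathbb E\Big[\sum_t\|u_{t,G_j}\|^2\ \Big|\ \theta_{G_j}=0\Big]\le\frac{a^2}{\varsigma^2p}\,\mathbb E\sum_t\|u_{t,G_j}\|^2.$$
Summing over $j$ yields $k^*/2\le a^2N/(\varsigma^2p)$, and so $N\ge k^*d\varsigma^2/(64\varepsilon^2)$. Both claims follow by choosing $\varsigma$, since
$$\mathbb E\|\nabla f_\xi(\theta)\|^2=\nu^2\varsigma^2d,\qquad \mathbb E\|\nabla f_\xi(\theta)\|_\infty^2\le C\nu^2\varsigma^2\log(2d).\qquad∎$$

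**Part (c).** As in [20], we bound the information carried by one measurement. Multiplicative noise will limit what adaptivity can gain.

Put $a=4\varepsilon$. A greedy code of length $k^*$ and Hamming distance $k^*/2$, over an alphabet of size $\lfloor d/k^*\rfloor$, gives a set $\Theta$ of $k^*$-sparse vectors of norm $a$. Their pairwise distances are at least $a$, and for $d\ge Ck^*$,
$$\log|\Theta|\ge\tfrac{k^*}2\log\big(\lfloor d/k^*\rfloor/4\big)\ge k^*\ell/4.$$
Draw $\theta$ uniformly from $\Theta$. A sample consists of independent $b\sim\mathrm{Bernoulli}(p)$, $\gamma\sim N(0,1)$ and $Z\sim N(0,I_d)$. Set
$$Y=\frac bp\Big((1+\gamma)\theta+\frac{aZ}{\sqrt d}\Big),\qquad f_\xi(x)=\tfrac\nu2\|x\|^2-\nu\langle Y,x\rangle. \tag{19}$$
Then $\mathbb EY=\theta=x^*$ and $\mathbb E\|Y-\theta\|^2\le3a^2/p$.

A difference reveals $p\langle Y,u\rangle/a$ for some unit vector $u$. This equals $0$ with probability $1-p$. Otherwise it has law $N(v,v^2+1/d)$, where $v=\langle\theta,u\rangle/a\in[-1,1]$. That law has relative entropy at most $1$ with respect to one of the laws $N(0,2^{-i})$, $-1\le i\le\lceil\log_2d\rceil$: take the smallest of these variances that is at least $v^2+1/d$. Comparison with their uniform mixture shows that each difference adds at most $Cp\log\log d$ to the mutual information between $\theta$ and the transcript.

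Stop the algorithm after $4N$ differences. With probability at least $1/2$, it has by then output a point of $\mathbb B(\theta,a/2)$. These balls are disjoint for distinct $\theta$. More generally, suppose a list of $h$ points computed from this transcript meets $\mathbb B(\theta,a/2)$ with probability at least $1/2$. Then Fano's inequality gives
$$CNp\log\log d\ge\tfrac12\log(|\Theta|/h)-\log2. \tag{20}$$

*The $\sigma_2$ term.* Take $h=1$ and $p=3\nu^2a^2/\sigma_2^2$ in (20). If this value of $p$ exceeds $1$, then $\sigma_2^2/(\nu\varepsilon)^2\le48$, and the $\kappa^2$ term already covers the claim.

*The $\kappa^2$ term.* Take $p=48C_0^2/\kappa^2$, and add $\nu\phi[Y-\theta,\theta,a/2]$ to $f_\xi$. This leaves $f$ unchanged and makes $\nabla f_\xi(\theta)=0$. Assumption 2 holds globally, with constant at most $\nu(1+2C_0\sqrt{3/p})\le L$.

The runs on the modified function and on (19) agree until a query falls in $\mathbb B(\theta,a/2)$. So (20) applies to the list of all query points and the output, with $h\le8N+1$. We may assume $N\le\kappa^2k^*\ell$. Then $\log h\le2k^*+\log(9k^*\ell)\le k^*\ell/8$ for $d\ge Ck^*$, and (20) gives $N\ge c\kappa^2k^*\ell/\log\log d$.

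The larger of the two lower bounds is at least half their sum. ∎
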